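\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{defn}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\gain}{\mathrm{gain}}
\newcommand{\loss}{\mathrm{loss}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\E}{\mathbb{E}}

\title{Ordered Submodularity and the Exact Cost of Beating Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered submodularity, introduced by Kleinberg, Ryu, and Tardos, models the value of a ranked list in which an item's contribution depends on its position. They proved that the greedy algorithm is a $2$-approximation for choosing a list of length $k$ from $n$ elements, and asked whether a better factor is possible.

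We determine the exponent of the number of value queries needed for every factor below $2$. For fixed $\delta<1-1/n$ and growing $k$, a $(1+\delta)$-approximation takes $\exp((1+o(1))kD_n(\delta))$ queries, where $D_n(\delta)$ is the KL divergence between coins of bias $\delta$ and $1-1/n$. For fixed $k$ and growing $n$, it takes $\Theta(n^{1+\lceil(1-\delta)(k-1)\rceil})$ queries. In both regimes the upper bound is deterministic and the lower bound holds for randomized algorithms. The factor $2-1/n$ is attainable in polynomial time, and for each fixed $n$ every smaller factor is NP-hard, even for explicitly given functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Search engines and recommender systems present their results as ranked lists, and readers give the top of a list more attention than the bottom. The objectives that such systems optimize are therefore functions of sequences. Kleinberg, Ryu, and Tardos~\cite{KRT22} isolated one inequality, \emph{ordered submodularity}, that is shared by objectives for user coverage and for calibration. Their main theorem says that this inequality alone makes the greedy algorithm a $2$-approximation. They showed that their analysis of greedy is tight, and left open whether another efficient algorithm achieves a smaller constant.

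\paragraph{Motivating questions.}
Suppose that we want a list of length $k$ over a ground set of $n$ elements. Greedy uses $nk$ evaluations of the objective and may lose half of the optimum. Exhaustive search uses $n^k$ evaluations and loses nothing. Two cases of the tradeoff between them are of particular interest. When a short list is drawn from a large catalog, every factor has a cost polynomial in $n$, and we want the degree of the polynomial. When the list is long, we want to know at which factor the cost becomes exponential in $k$, and with what base.

\paragraph{A tight tradeoff between approximation and queries.}
For $0\le\delta\le1-1/n$, define
\[
D_n(\delta)=(1-\delta)\ln\bigl(n(1-\delta)\bigr)+\delta\ln\frac{n\delta}{n-1}.
\]
This convex function decreases from $\ln n$ at $\delta=0$ to $0$ at $\delta=1-1/n$.

\begin{thm}\label{thm:main}
Fix $\delta\in[0,1)$. Consider finding a $(1+\delta)$-approximate list of length $k\ge2$ for a nonnegative ordered-submodular function on $n\ge2$ elements.
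\begin{enumerate}[(i)]
\item If $\delta<1-1/n$, the deterministic and randomized query complexities are both
\[
\exp\bigl((1+o(1))\,kD_n(\delta)\bigr)
\]
as $k\to\infty$, uniformly in $n$.
\item For fixed $k$ and $n\to\infty$, they are both $\Theta\bigl(n^{1+\lceil(1-\delta)(k-1)\rceil}\bigr)$.
\item If $\delta\ge1-1/n$, there is a deterministic polynomial-time algorithm. For each fixed $n$ with $\delta<1-1/n$, the problem is NP-hard when the function is given by a circuit.
\end{enumerate}
\end{thm}

For example, with ten elements a $3/2$-approximation takes $(5/3)^{k+o(k)}$ queries, against $10^k$ for exhaustive search. For lists of length five, the best factors attainable with $O(n)$, $O(n^2)$, $O(n^3)$, and $O(n^4)$ queries are $2$, $7/4$, $3/2$, and $5/4$. Part (iii) answers the question of~\cite{KRT22}: greedy can be beaten for every $n$, but no constant below $2$ works for all $n$ in polynomial time unless $\mathrm P=\mathrm{NP}$.

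The main work is the upper bound in (i). Our lower bound hides a Hamming ball of relative radius $\delta$, which a uniformly random list hits with probability about $e^{-kD_n(\delta)}$. To match it, we show that no ordered-submodular function is essentially harder, although its marginal gains may be uneven and may change with every earlier choice. We design a randomized greedy rule whose choice at each step is within KL divergence $D_n(\delta)$ of a choice that knows the optimum and achieves the factor $1+\delta$ in expectation.

\section{Related work}\label{sec:related}

We first review guarantees for ranked lists. We then turn to results on neighboring problems, some of which have consequences for ours, and to the sources of our methods.

\subsection{Existing guarantees for ranked lists}

To our knowledge, the factor $2$ of~\cite{KRT22} is the best that has been stated for general ordered-submodular functions. Wang, Tu, and Gionis (2024) apply it to sequential diversification~\cite{WTG24}. Better constants are known for special objectives. Asadpour et al.\ (2020) obtain a $1-1/e$ fraction of the optimum for weighted sums of monotone submodular functions of the prefixes~\cite{ANSS20}. Kleinberg, Ryu, and Tardos (2023) obtain fractions $2/3$ and $1-1/e$ in two models of calibration~\cite{KRT23}. These results use structure beyond ordered submodularity, and Theorem~\ref{thm:main} shows that they must.

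\subsection{Submodular functions with labels}

The closest work concerns what are usually called $k$-submodular functions; in our notation they have $n$ labels and $k$ coordinates. A monotone function of this kind, $F:\{0,\dots,n\}^k\to\mathbb R_{\ge0}$, has the property that the gain from replacing a $0$ by a label is nonnegative and does not grow as other zeros are replaced. Padding a list with zeros turns $F$ into an ordered-submodular function, because
\[
F(A,s,B)-F(A,\bar s,B)\le F(A,s,B)-F(A,0,B)\le F(A,s)-F(A).
\]

For this subclass, Iwata, Tanigawa, and Yoshida (2016) give a randomized $(2-1/n)$-approximation~\cite{ITY16}, building on Dobzinski and Schapira~\cite{DS06}. Oshima (2016) derandomizes it~\cite{Osh16} by the method of Buchbinder and Feldman~\cite{BF16}. The algorithm in part (iii) is theirs, and we only observe that it works for the larger class. Iwata et al.\ also prove that factors below $2-2/(n+1)$ require exponentially many queries, and Chen (2026) extends this to all factors below $2-1/n$~\cite{Chen26}.

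Thus the location of the threshold for polynomially many queries can be deduced from this literature. Our contributions are the algorithms below the threshold, the matching exponents in (i) and (ii), and the NP-hardness. By the inclusion above, the new algorithms also apply to monotone $k$-submodular functions.

\subsection{Techniques for query tradeoffs}

Nemhauser and Wolsey (1978) show that partial enumeration followed by greedy gives the optimal tradeoff for monotone submodular set functions under a fixed cardinality bound~\cite{NW78}. Part (ii) is the analogue for lists, where one must also decide which positions to enumerate. KL divergences govern the running times of the randomized branching algorithms of Kulik and Shachnai~\cite{KS20}, and our change of measure is of the kind used in importance sampling~\cite{CD18}. Our derandomization adapts the blockwise covering codes of Dantsin et al.~\cite{Dan02}, with a new code for each prefix. The use of list decoding to turn an oracle lower bound into computational hardness is due to Dobzinski and Vondr\'ak~\cite{DV12}.

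\section{Definitions and basic lemmas}\label{sec:defs}

Let $V$ be a ground set of size $n$. We write $A\|B$ for concatenation, $A_i$ for the first $i$ entries of $A$, and $\Delta(s\mid A)=f(A\|s)-f(A)$. Throughout,
\[
m=k-1,\qquad L=\ln(nk)>1 .
\]

\begin{defn}[Ordered submodularity~\cite{KRT22}]
A function $f$ on sequences over $V$ is \textbf{ordered-submodular} if, for all sequences $A,B$ and elements $s,\bar s$,
\begin{equation}\label{eq:os}
\Delta(s\mid A)\ge f(A\|s\|B)-f(A\|\bar s\|B).
\end{equation}
\end{defn}

Taking $\bar s=s$ shows that all marginal gains are nonnegative. We assume $f\ge0$, and fix a list $S=s_1\dots s_k$ attaining $\OPT=\max_{X\in V^k}f(X)$. As in the greedy analysis of~\cite{KRT22,KRT23}, lists may repeat elements; Section~\ref{sec:lower} ends with a remark on this.

An algorithm may query $f$ on sequences of any length. It is an \emph{$\alpha$-approximation} if it returns a list in $V^k$ of value at least $\OPT/\alpha$, with probability at least $2/3$ if it is randomized. A \emph{greedy step} appends an element of largest marginal gain, with ties broken by a fixed rule. For $B\in V^m$, let $B^+$ be $B$ followed by one greedy step.

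For a prefix $A$, a continuation $B=b_1\dots b_\ell$, and a target $T=t_1\dots t_\ell$, define
\[
\gain_A(B)=\sum_{i=1}^{\ell}\Delta(b_i\mid A\|B_{i-1}),\qquad
\loss_A(B,T)=\sum_{i:\,b_i\ne t_i}\Delta(t_i\mid A\|B_{i-1}).
\]
We omit $A$ when it is empty. The first lemma is the exchange argument of~\cite{KRT22}, with no charge for the last position or for positions that agree with $S$.

\begin{lem}\label{lem:hybrid}
Every $B\in V^m$ satisfies $\gain(B)\le f(B^+)$ and $\OPT\le f(B^+)+\loss(B,S_m)$.
\end{lem}
\begin{proof}
The first claim holds because $\gain(B)=f(B)-f(\emptyset)$. For the second, let $H_i=B_i\|s_{i+1}\dots s_k$. The difference $f(H_{i-1})-f(H_i)$ is zero if $b_i=s_i$, and is at most $\Delta(s_i\mid B_{i-1})$ otherwise, by~\eqref{eq:os}. Sum over $i\le m$, and use $H_0=S$ and $f(H_m)\le f(B^+)$.
\end{proof}

The second lemma constructs our hard instances.

\begin{lem}\label{lem:bonus}
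Suppose that $g:V^k\to\mathbb R_{\ge0}$ changes by at most $1$ when any one of the first $m$ entries is changed. Then the following function is ordered-submodular:
\[
f_g(X)=\begin{cases}|X|&\text{if }|X|\le m,\\ m+g(X_k)&\text{if }|X|\ge k.\end{cases}
\]
\end{lem}
\begin{proof}
If $|A|<m$, the left side of~\eqref{eq:os} is $1$ and the right side is at most $1$. If $|A|=m$, the two sides are $g(A\|s)$ and $g(A\|s)-g(A\|\bar s)$. If $|A|>m$, both are zero.
\end{proof}

\section{Analysis of a randomized greedy algorithm}\label{sec:random}

By Lemma~\ref{lem:hybrid}, it suffices to keep the loss below $\delta$ times the gain. We first study one position, then a block of positions, and finally the whole list.

\subsection{A rule for one position}

Fix $0<\delta\le1-1/n$. Suppose that the algorithm draws the next element from a distribution $p$. Someone who knew the target element $t$ could add mass $u$ to it and renormalize, obtaining $q=(p+ue_t)/(1+u)$, where $e_t$ is the point mass at $t$. If $p_t=x>0$, then $\KL(q\|p)=\sum_sq_s\ln(q_s/p_s)$ equals
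\[
K(x,u)=\frac{x+u}{1+u}\ln\Bigl(1+\frac ux\Bigr)-\ln(1+u).
\]
Set $u^*=(1-1/n)/\delta-1\ge0$. For uniform $p$, adding mass $u^*$ gives $q_t=1-\delta$, and so $K(1/n,u^*)=D_n(\delta)$. The next lemma says that the same divergence buys at least this much mass, on average, for every $p$.

\begin{lem}\label{lem:boost}
There is a continuous function $u:[0,1]\to\mathbb R_{\ge0}$ with $u(0)=0$ such that
\begin{enumerate}[(i)]
\item $K(x,u(x))\le D_n(\delta)$ for all $x\in(0,1]$;
\item $\sum_sp_su(p_s)\ge u^*$ for every distribution $p$ on $V$.
\end{enumerate}
\end{lem}
\begin{proof}
If $u^*=0$, take $u\equiv0$. Otherwise, for $x,u>0$ put $b=\ln(1+u/x)$ and
\[
\Gamma(x,u)=\frac ub-x=\int_0^1\bigl((x+u)^\theta x^{1-\theta}-x\bigr)\,d\theta>0 .
\]
The integrand is nondecreasing in $u$. With $R=1+u/x$, its derivative in $x$ is $\theta R^{\theta-1}+(1-\theta)R^\theta-1$, which is nonnegative by the weighted AM--GM inequality. Hence $\Gamma$ is nondecreasing in both arguments. Define
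\[
c=\frac{(1+u^*)\,\Gamma(1/n,u^*)}{1-1/n}>0,\qquad u(x)=\max\{0,\;u^*+c\ln(nx)\},\qquad u(0)=0 .
\]
Property (ii) follows from $\sum_sp_s\ln(np_s)\ge0$.

Property (i) is trivial where $u(x)=0$. The remaining $x$ form an interval containing $1/n$, on which $xu'(x)=c$. Direct differentiation gives
\[
\partial_xK=\frac{b-u/x}{1+u},\qquad \partial_uK=\frac{(1-x)b}{(1+u)^2}.
\]
On that interval, writing $u=u(x)$, we therefore have
\[
x\,\frac{d}{dx}K(x,u(x))=\frac{b}{(1+u)^2}\Bigl[c(1-x)-(1+u)\,\Gamma(x,u)\Bigr].
\]
The bracket is decreasing in $x$, and it vanishes at $x=1/n$ by the choice of $c$. So $K(x,u(x))$ is largest at $x=1/n$, where it equals $D_n(\delta)$.
\end{proof}

We can now choose $p$ as a function of the vector $y$ of marginal gains.

\begin{lem}\label{lem:step}
For every $y\in\mathbb R_{\ge0}^V$ there is a distribution $p$ on $V$ with the following property. For each $t\in V$, some distribution $q$ satisfies
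\[
\KL(q\|p)\le D_n(\delta)\qquad\text{and}\qquad(1-q_t)\,y_t\le\delta\sum_sq_sy_s .
\]
\end{lem}
\begin{proof}
Let $\psi(x)=1-x-\delta u(x)$, and let $p$ maximize $\sum_sy_s\int_0^{p_s}\psi(x)\,dx$ over all distributions. Put $\mu=\max_sy_s\psi(p_s)$ and $\bar y=\sum_sp_sy_s$. Every $s$ with $p_s>0$ has $y_s\psi(p_s)=\mu$, since otherwise we could improve $p$ by moving a little mass away from $s$. By Lemma~\ref{lem:boost}(ii) and $\sum_sp_s^2\ge1/n$,
\[
\sum_sp_s\psi(p_s)\le1-\frac1n-\delta u^*=\delta .
\]
We claim that $\mu\le\delta\bar y$. This is clear if $\mu\le0$. If $\mu>0$, then $y_s$ and $\psi(p_s)$ are positive on the support of $p$, and Cauchy--Schwarz gives
\[
\mu=\Bigl(\sum_{s:\,p_s>0}p_s\sqrt{y_s\psi(p_s)}\Bigr)^2\le\bar y\sum_sp_s\psi(p_s)\le\delta\bar y .
\]

Given $t$, let $u=u(p_t)$ and $q=(p+ue_t)/(1+u)$. If $p_t=0$ then $q=p$, and otherwise the divergence is bounded by Lemma~\ref{lem:boost}(i). Finally,
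\[
(1+u)\Bigl[(1-q_t)y_t-\delta\sum_sq_sy_s\Bigr]=(1-p_t)y_t-\delta(\bar y+uy_t)=y_t\psi(p_t)-\delta\bar y\le0.\qedhere
\]
\end{proof}

At $\delta=1-1/n$ the lemma forces $q=p$, and it reduces to the inequality behind the monotone algorithm of~\cite{ITY16}.

\subsection{Covering a block of positions}

The \emph{randomized greedy algorithm with parameter $\delta$} extends a prefix one element at a time. At each step it queries the marginal gains $y$, takes $p$ from Lemma~\ref{lem:step}, and appends an element drawn from
\[
\tilde p_s=\Bigl(1-\frac1k\Bigr)p_s+\frac1{nk}.
\]

Let $G$ be the value of the ordinary greedy list. Lemma~\ref{lem:hybrid} gives $\OPT\le2G$, so we may assume $G>0$. For $B,T\in V^\ell$, we say that $B$ \emph{$\delta$-covers $T$ after $A$} if
\[
\loss_A(B,T)\le\delta\,\gain_A(B)+G/k^2 .
\]

\begin{prop}\label{prop:cover}
Let $|A|+\ell\le m$, and let $B$ be the continuation produced by $\ell$ randomized greedy steps from $A$. For each $T\in V^\ell$, the probability that $B$ $\delta$-covers $T$ after $A$ is at least
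\[
\exp\Bigl(-\bigl(\sqrt{\ell D_n(\delta)}+5L\bigr)^2\Bigr).
\]
\end{prop}
\begin{proof}
Let $\mathsf P$ be the law of $B$. Let $\mathsf Q$ be its law when step $i$ instead draws from the distribution $q$ that Lemma~\ref{lem:step} gives for the current marginal gains and $t=t_i$. We show that covering is not too rare under $\mathsf Q$, and then compare the two laws.

Let $Y=\delta\,\gain_A(B)-\loss_A(B,T)$. Under $\mathsf Q$, each step contributes a nonnegative amount to $Y$ in conditional expectation, so $\E_{\mathsf Q}Y\ge0$. Also $Y\le\OPT\le2G$. If $\pi=\mathsf Q(Y\ge-G/k^2)$, it follows that $0\le2G\pi-(1-\pi)G/k^2$. Hence
\begin{equation}\label{eq:pi}
\pi\ge\frac1{2k^2+1}\ge2e^{-3L}.
\end{equation}

At every step, $q_s/\tilde p_s\le e^L$ for all $s$, and
\[
\KL(q\|\tilde p)\le D_n(\delta)+\ln\frac{k}{k-1}\le D_n(\delta)+\frac1m .
\]
Put $J=\ell D_n(\delta)+1$ and $\sigma=1/(\sqrt J+2L)$. For $0\le R\le e^L$,
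\[
R^{1+\sigma}-1-(1+\sigma)(R-1)\le\sigma(1+\sigma)e^{\sigma L}\,(R\ln R-R+1).
\]
Indeed, both sides and their first derivatives vanish at $R=1$, and their second derivatives are ordered in the same way on $(0,e^L]$. Substituting $R=q_s/\tilde p_s$ and averaging over $s\sim\tilde p$ yields
\[
\E_{s\sim q}\bigl[(q_s/\tilde p_s)^\sigma\bigr]\le1+\sigma(1+\sigma)e^{\sigma L}\,\KL(q\|\tilde p).
\]
Since $2\sigma L\le1$, we have $(1+\sigma)e^{\sigma L}\le e^{2\sigma L}\le1+4\sigma L$. Applying this bound conditionally at each of the $\ell$ steps, we find that $Z=\ln(\mathsf Q(B)/\mathsf P(B))$ satisfies
\[
\E_{\mathsf Q}\,e^{\sigma Z}\le\exp\bigl(\sigma(1+4\sigma L)J\bigr)\le\exp\bigl(\sigma(J+4L\sqrt J)\bigr).
\]
By Markov's inequality, $\mathsf Q(Z>z)\le e^{-3L}$ for
\[
z=J+4L\sqrt J+3L/\sigma=J+7L\sqrt J+6L^2 .
\]

Together with~\eqref{eq:pi}, this shows that the continuations that cover $T$ and have $Z\le z$ carry $\mathsf Q$-probability at least $e^{-3L}$. They therefore carry $\mathsf P$-probability at least $e^{-z-3L}$. It remains to note that $z+3L\le(\sqrt J+4L)^2\le(\sqrt{\ell D_n(\delta)}+5L)^2$.
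\end{proof}

\subsection{Approximation below the threshold}

Repeating the randomized greedy algorithm now gives a good list. To remove the randomness, we work with blocks short enough to be inspected in full.

\begin{thm}\label{thm:long}
Let $0\le\delta\le1-1/n$ and $I=mD_n(\delta)$. There is a randomized $(1+\delta)$-approximation using $\exp\bigl(I+O(L\sqrt I+L^2)\bigr)$ queries. There is also a deterministic one using $\exp\bigl(I+O(k^{2/3}L^2)\bigr)$ queries and arithmetic operations. The implied constants are absolute.
\end{thm}
\begin{proof}
Let $\delta'=\max\{0,\delta-1/k\}$ and $D'=D_n(\delta')$. We have $D_n(x)=\ln n-H(x)-x\ln(n-1)$, where the binary entropy satisfies $H(x)\le x\ln(e/x)$. Since $D_n$ is convex and decreasing,
\[
D'-D_n(\delta)\le D_n(0)-D_n(1/k)\le(L+1)/k,
\]
and so $mD'\le I+2L$. If $\delta'=0$, then $n^k\le e^{I+3L}$, and exhaustive search suffices. Assume from now on that $\delta'>0$.

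Call $B\in V^m$ \emph{good} if it can be cut into consecutive blocks, each of which $\delta'$-covers the corresponding block of $S_m$ after the preceding part of $B$. Gain and loss add over blocks, and there are fewer than $k$ blocks. For good $B$, Lemma~\ref{lem:hybrid} therefore gives
\[
\OPT\le(1+\delta')f(B^+)+G/k\le(1+\delta)\max\{f(B^+),G\}.
\]
It is thus enough to generate a family containing a good sequence, complete each member greedily, and return the best of these lists and the ordinary greedy list.

\emph{Randomized algorithm.} Apply Proposition~\ref{prop:cover} to a single block of length $m$. Among $\lceil2\exp((\sqrt{mD'}+5L)^2)\rceil$ independent runs with parameter $\delta'$, one is good with probability at least $1-e^{-2}>2/3$. Each run uses $O(nk)$ queries.

\emph{Deterministic algorithm.} Cut the first $m$ positions into $r=O(k^{1/3})$ blocks with lengths $\ell_1,\dots,\ell_r\le h=\lceil k^{2/3}\rceil$. Given a prefix $A$ that ends just before a block of length $\ell$, query all its extensions by at most $\ell$ elements. This determines which $B\in V^\ell$ $\delta'$-cover which $T\in V^\ell$ after $A$. Build a set $\mathcal C(A)\subseteq V^\ell$ by repeatedly adding the continuation that covers the most targets not yet covered, until none remain. All of this takes $n^{O(h)}$ queries and operations.

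Let $\rho=\exp(-(\sqrt{\ell D'}+5L)^2)$. By Proposition~\ref{prop:cover} and averaging, each addition covers at least a $\rho$ fraction of the remaining targets. Hence
\[
|\mathcal C(A)|\le1+\frac{\ell\ln n}{\rho}\le\exp\bigl((\sqrt{\ell D'}+6L)^2\bigr).
\]
Now search the tree of depth $r$, rooted at the empty sequence, in which the children of $A$ are the sequences $A\|B$ with $B\in\mathcal C(A)$. Every internal node has a child that covers the next block of $S_m$, so some leaf is good. Since $D'\le L$, the logarithm of the number of leaves is at most
\[
\sum_{j=1}^r\bigl(\sqrt{\ell_jD'}+6L\bigr)^2\le mD'+12Lr\sqrt{hL}+36rL^2\le I+O(k^{2/3}L^2).
\]
The depth and the cost $n^{O(h)}$ per node are absorbed in the error term.
\end{proof}

\subsection{Polynomial time at the threshold}

At $\delta=1-1/n$ we can do without the error term, by following the derandomization in~\cite{BF16,Osh16}.

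\begin{prop}\label{prop:poly}
There is a deterministic polynomial-time $(2-1/n)$-approximation using $O(n^2k^2)$ queries.
\end{prop}
\begin{proof}
Maintain a distribution $w$ on prefixes of equal length, starting from the empty prefix. In each of $m$ rounds, with $A$ ranging over the support of $w$, find a vertex of the polytope of vectors $x\ge0$ satisfying
\begin{align*}
\sum_sx_{A,s}&=w_A&&\text{for all }A,\\
\sum_A\sum_{s\ne t}x_{A,s}\,\Delta(t\mid A)&\le\Bigl(1-\frac1n\Bigr)\sum_{A,s}x_{A,s}\,\Delta(s\mid A)&&\text{for all }t\in V.
\end{align*}
Then give $A\|s$ the weight $x_{A,s}$. The polytope is nonempty: apply Lemma~\ref{lem:step} at each $A$ with $\delta=1-1/n$, where $q=p$, and set $x_{A,s}=w_Ap_s$.

A vertex has at most $|\mathrm{supp}(w)|+n$ nonzero entries, so the support never exceeds $1+mn$. This gives the query bound. The weights occur only as right-hand sides, so by Cramer's rule each round adds polynomially many bits to their common denominator.

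Let $B$ have the final distribution. Summing the constraints for $t=s_i$ in round $i$ gives $\E\,\loss(B,S_m)\le(1-1/n)\,\E\,\gain(B)$. By Lemma~\ref{lem:hybrid}, $\OPT\le(2-1/n)\,\E f(B^+)$, and we return the best $B^+$ in the support.
\end{proof}

\section{Analysis of greedy with partial enumeration}\label{sec:enum}

For short lists, the error terms in Theorem~\ref{thm:long} are too large and we use a different algorithm. Fix an integer $0\le d\le m$. For every way to mark $d$ of the first $m$ positions and prescribe an element at each, build a list from left to right, taking a greedy step at every unmarked position. Return the best list found.

\begin{thm}\label{thm:short}
This algorithm is a $(2-d/m)$-approximation and uses at most $k\binom md n^{d+1}$ queries.
\end{thm}
\begin{proof}
There are $\binom mdn^d$ lists, and each takes at most $kn$ queries. Let $\tau=\OPT/(2m-d)$. We exhibit one of the lists, $B^+$, with value at least $m\tau$.

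Scan the positions in order, for as long as fewer than $d$ have been marked and fewer than $m-d$ have been left unmarked. If $\Delta(s_i\mid B_{i-1})\ge\tau$, mark position $i$ and set $b_i=s_i$. Otherwise leave it unmarked and take a greedy step. The scan ends in one of two ways.

\emph{Case 1: $d$ positions are marked.} Fill the remaining positions greedily. The marked positions contribute no loss and a gain of at least $d\tau$. At each unmarked position the loss is at most the gain. By Lemma~\ref{lem:hybrid}, $\OPT\le2f(B^+)-d\tau$, so $f(B^+)\ge m\tau$.

\emph{Case 2: $m-d$ positions are unmarked.} Mark all remaining positions up to $m$ and copy $S$ there. Exactly $d$ positions are now marked. Only the unmarked positions contribute loss, each at most $\tau$. By Lemma~\ref{lem:hybrid}, $f(B^+)\ge\OPT-(m-d)\tau=m\tau$.
\end{proof}

\section{The tradeoff is tight}\label{sec:lower}

\subsection{A query lower bound}

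Fix $\delta\in[0,1)$, and put $r=\lfloor\delta m\rfloor$ and $d=m-r=\lceil(1-\delta)m\rceil$. Write $\dist$ for Hamming distance. For a hidden list $T\in V^k$, define
\[
g_T(X)=\mathbf 1[x_k=t_k]\cdot\max\{0,\;r+1-\dist(X_m,T_m)\}.
\]
By Lemma~\ref{lem:bonus}, $f_{g_T}$ is ordered-submodular. Its optimum is $m+r+1>(1+\delta)m$, so a $(1+\delta)$-approximate list must have $g_T>0$.

Draw $T$ uniformly. A fixed $X\in V^k$ has $g_T(X)>0$ with probability $\beta/n$, where $\beta=\Pr[\mathrm{Bin}(m,1/n)\ge d]$. A union bound gives $\beta\le\binom mdn^{-d}$. If $\delta\le1-1/n$, the Chernoff bound gives $\beta\le e^{-mD_n(\delta)}$.

Consider an algorithm making at most $N$ queries. Fix its random choices and run it on $f_0$, the function with $g\equiv0$. Its queries and its output form at most $N+1$ sequences that do not depend on $T$. If $f_{g_T}$ agrees with $f_0$ on all of them, the algorithm behaves identically on $f_{g_T}$ and fails. Its success probability, averaged over $T$, is thus at most $(N+1)\beta/n$. For this to reach $2/3$ we need $N\ge2n/(3\beta)-1\ge n/(6\beta)$. We have proved the following.

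\begin{thm}\label{thm:lower}
Every randomized $(1+\delta)$-approximation needs at least $n^{d+1}/\bigl(6\binom md\bigr)$ queries, where $d=\lceil(1-\delta)m\rceil$. If $\delta\le1-1/n$, it also needs at least $\frac n6\,e^{mD_n(\delta)}$ queries.
\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
Since $2-d/m\le1+\delta$, part (ii) follows from Theorems~\ref{thm:short} and~\ref{thm:lower}. The latter also gives the lower bound in (i).

For the upper bound in (i), let $I=mD_n(\delta)$. As $\delta$ is fixed and $n$ is an integer with $1-1/n>\delta$, the gap $1-1/n-\delta$ is bounded away from zero. Pinsker's inequality then gives $I=\Omega(k)$. If $n\le k$, the deterministic error term in Theorem~\ref{thm:long} is $O(k^{2/3}\ln^2k)=o(I)$. If $n>k$, we use $D_n(\delta)\ge(1-\delta)\ln n-\ln2$. This shows that $I=\Omega(k\ln n)$, and that the logarithm of the query bound in Theorem~\ref{thm:short} is at most $I+2\ln n+O(k)=(1+o(1))I$.
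\end{proof}

\subsection{Hardness for explicit functions}

To make the hard instance explicit, we follow~\cite{DV12} and let the hidden lists encode the satisfying assignments of a formula. We need a standard type of code. Appendix~\ref{sec:code} gives a construction that works for every alphabet size.

\begin{lem}\label{lem:code}
Fix $n\ge2$ and a rational $\varepsilon\in(0,1)$. For each $v\ge1$ there is a map $C:\{0,1\}^v\to V^m$, with $m=\mathrm{poly}(v)$, for which two tasks take deterministic polynomial time: computing $C(w)$, and listing all $w$ with $\dist(X,C(w))\le(1-1/n-\varepsilon)m$ for a given $X\in V^m$.
\end{lem}

Suppose that $\delta<1-1/n$, and choose a rational $\varepsilon$ with $0<\varepsilon<1-1/n-\delta$. Given a Boolean formula $\varphi$ on $v$ variables, take $C$ and $m$ from the lemma. Set $k=m+1$ and $R=(1-1/n-\varepsilon)m$, and define
\[
g(X)=\max\Bigl(\{0\}\cup\bigl\{R-\dist(X_m,C(w)):w\text{ satisfies }\varphi\bigr\}\Bigr).
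\]
Changing one entry changes each term by at most $1$, so $f_g$ is ordered-submodular by Lemma~\ref{lem:bonus}. Only assignments on the decoder's list can give a positive term, and each can be checked against $\varphi$. We can therefore build, in polynomial time, a circuit computing $f_g$ on sequences of length at most $k$.

If $\varphi$ is unsatisfiable, every list has value $m$. If it is satisfiable, then $\OPT=m+R>(1+\delta)m$, so every $(1+\delta)$-approximate list has value above $m$. This proves the next theorem, which together with Proposition~\ref{prop:poly} gives Theorem~\ref{thm:main}(iii).

\begin{thm}\label{thm:np}
For every fixed $n\ge2$ and $1\le\alpha<2-1/n$, it is NP-hard to find an $\alpha$-approximate list for an ordered-submodular function on $n$ elements given by a circuit.
\end{thm}

\paragraph{Remark.}
Forbidding repeated elements does not allow a constant below $2$. Replacing each element by $k$ interchangeable copies turns our hard instances into instances on $nk$ elements in which every list has a repetition-free equivalent. Our algorithms extend to repetition-free lists whenever $n\ge k$ and repeated elements have zero marginal gain, as they do for the functions built from set functions in Lemmas~3 and~4 of~\cite{KRT22}. In that case, \eqref{eq:os} shows that replacing a repeated occurrence by an unused element cannot lower the value.

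\section{Discussion}\label{sec:discussion}

The greedy guarantee of~\cite{KRT22} is one end of a tradeoff whose exponent we have determined, both for short lists and for long ones. In each case, approximating the hardest ordered-submodular function within $1+\delta$ costs essentially as much as finding a hidden Hamming ball of relative radius $\delta$. Uneven marginal gains, and their dependence on earlier choices, add nothing to the exponent.

Two questions remain. Our randomized bounds differ by a factor of $\exp(O(L\sqrt I+L^2))$; can this be reduced to a polynomial in $n$ and $k$? And what is the best polynomial-time factor when lists must be repetition-free but repeated elements may have positive marginal gain? Our lower bounds apply to that problem, but our algorithms do not.

\appendix
\section{Appendix}

\subsection{List decoding over an arbitrary alphabet}\label{sec:code}

We prove Lemma~\ref{lem:code} by concatenating a Reed--Solomon code with a Hadamard-type code, as in~\cite{GS00}. We use the following theorem of Guruswami and Sudan~\cite{GS99}. Given $N$ distinct points of $\mathbb F^2$, where $\mathbb F$ is a finite field, all polynomials of degree at most $v$ passing through more than $\sqrt{vN}$ of the points can be listed deterministically in time polynomial in $N$, $v$, and $|\mathbb F|$.

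\begin{proof}[Proof of Lemma~\ref{lem:code}]
Identify $V$ with $\mathbb Z_n$. Let $2^\ell$ be the least power of two exceeding $16v/\varepsilon^4$, and identify the field $\mathbb F$ of that size with $\{0,1\}^\ell$. For $a\in\mathbb F$, define the word
\[
h_a=\Bigl(\sum_ja_jz_j\bmod n\Bigr)_{z\in\mathbb Z_n^\ell}.
\]
The difference of two distinct bit vectors has an entry $\pm1$, so their words agree in exactly a $1/n$ fraction of positions. Let $P_w(x)=\sum_iw_ix^{i-1}$, and let $C(w)$ be the concatenation of the blocks $h_{P_w(x)}$ over $x\in\mathbb F$. Its length is $m=(2n)^\ell=\mathrm{poly}(v)$.

Given $X\in V^m$, let $\mathcal L_x$ be the set of $a$ for which $h_a$ agrees with block $x$ of $X$ in at least a $1/n+\varepsilon/2$ fraction of positions. We find it by enumeration. To bound its size, replace each symbol $s$ by the vector $e_s-\frac1n\mathbf 1\in\mathbb R^n$, and average inner products over the positions of a block. The inner product of two blocks is then their fraction of agreement minus $1/n$. The words $h_a$ are thus orthogonal, and every block has norm at most $1$. Bessel's inequality gives $|\mathcal L_x|\le4/\varepsilon^2$.

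Hence there are $N\le4|\mathbb F|/\varepsilon^2$ points $(x,a)$ with $a\in\mathcal L_x$. Suppose that $C(w)$ agrees with $X$ in at least a $1/n+\varepsilon$ fraction of positions. By averaging, $P_w$ passes through at least $\varepsilon|\mathbb F|/2$ of these points. This exceeds $\sqrt{vN}$ by the choice of $\mathbb F$, so the Guruswami--Sudan algorithm finds $P_w$. We finish by discarding the polynomials that do not come from such a $w$.
\end{proof}

\end{document}
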